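\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{Boundary null controllability of a cascade of $N$ heat equations in any dimension: the H\"older threshold $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a cascade of $N$ heat equations with bounded time-dependent potentials, posed on smooth compact domains or manifolds of any dimension. One boundary control acts on the first equation. Each equation feeds the next through a pair of boundary patches, which may be arbitrarily small and are linked by a H\"older map of exponent $\alpha_j$. We assume that the inlet and the outlet of each domain are separated, and that the couplings are bounded and nondegenerate on an open set. If $\alpha=\alpha_1\cdots\alpha_{N-1}>1/2$, the cascade is null controllable in every time $T$, without any further geometric condition, at a cost at most $C\exp(CT^{-\kappa})$ for each $\kappa>1/(2\alpha-1)$. The threshold is sharp. For every list of exponents with $\alpha\le1/2$ we construct a cascade that is not null controllable in small time, nor in any time if $\alpha<1/2$. For $1/2<\alpha<1$ the exponent $1/(2\alpha-1)$ is also sharp. When $\alpha>1/2$ and the maps have inverses with the same properties, an output feedback that measures only the last equation brings the state to zero in any prescribed time. The key point is a multiscale propagation of smallness through a one-way junction.
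\end{abstract}

\section{Introduction}

The control of parabolic systems with fewer inputs than equations is far better understood in one space dimension than in several. For in-domain cascades, Carleman estimates give null controllability when the control region meets the coupling region \cite{GT}. When these regions are disjoint, a positive minimal time can appear even on an interval \cite{ABGT,LPT3}. In higher dimension, results with disjoint regions or with a boundary control typically require a product geometry \cite{BBGO} or the geometric control condition of the wave equation \cite{AL}.

Couplings through the boundary conditions have been studied on intervals: see \cite{BBH} for null controllability and \cite{WSL,LPT2} for stabilization. Lhachemi, Prieur and Tr\'elat \cite{LPT1} showed that a cascade of any length can be stabilized by acting at one end and measuring at the other. Their proof uses an explicit Riesz basis, hence constant coefficients and dimension one. We know of no published null controllability theorem for such cascades on general domains of dimension at least two.

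The present paper shows that information crosses a boundary cascade in any geometry, and determines how rough the junctions may be. Let $N\ge2$. Let $\Omega_1,\dots,\Omega_N$ be compact connected smooth Riemannian manifolds with boundary, for instance closures of smooth bounded domains. Each has an inlet $\Gamma_j$ and an outlet $\Sigma_j$, which are nonempty open subsets of $\partial\Omega_j$. We consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
&y^j_t=\Delta y^j+a_j(t,x)y^j\quad\text{in }\Omega_j, &&1\le j\le N,\\
&\partial_\nu y^j=\mathbf 1_{\Gamma_j}\,\Phi_{j*}\big(b_j(t,x)\,y^{j+1}|_{\Sigma_{j+1}}\big), &&1\le j\le N-1,\\
&\partial_\nu y^N=\mathbf 1_{\Gamma_N}\,u,\qquad y(0)=y_0 .
\end{align}
\end{subequations}
Here $u$ is the control and $\Phi_j:\Sigma_{j+1}\to\Gamma_j$ is the junction map. The push-forward $\Phi_{j*}$ is the $L^2$ adjoint of $h\mapsto h\circ\Phi_j$: the flux generated at $x$ is delivered at $\Phi_j(x)$. For bodies in contact, $\Phi_j$ is the identity. A rough $\Phi_j$ describes a link that stirs the signal. Up to the sign of $u$, the system of \cite{LPT1} is the case $\Omega_j=[0,1]$, $\Gamma_j=\{0\}$, $\Sigma_j=\{1\}$, $b_j=-1$.

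Suppose that inlets and outlets are separated, and that each junction is bounded, nondegenerate and $\alpha_j$-H\"older in the sense of Assumption~\ref{as:1}. The relevant quantity is then
\[
\alpha=\alpha_1\alpha_2\cdots\alpha_{N-1}.
\]
If $\alpha>1/2$, then \eqref{eq:sys} is null controllable in every time (Theorem~\ref{th:null}). This includes Lipschitz junctions, for every $N$. We deduce finite-time output feedback stabilization when the inverse maps satisfy the same conditions (Theorem~\ref{th:fb}). We also treat globally Lipschitz semilinear cascades with uniformly increasing couplings (Theorem~\ref{th:semi}), and networks (Theorem~\ref{th:net}). In contrast, for every list of exponents with $\alpha\le1/2$, some cascade fails to be null controllable in small time (Theorem~\ref{th:sharp}). The reason is that the junctions can turn a mode of frequency $k$ into a signal of frequency $k^{1/\alpha}$. Crossing a domain attenuates this signal by $\exp(-ck^{1/\alpha})$, while the mode itself decays only like $\exp(-k^2t)$.

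The closest multidimensional results concern two-way transmission across an interface \cite{DOP,LRR,FV}. They use Carleman weights that match on the interface, in coordinates common to both sides. A H\"older junction has no such coordinates. We use only the scalar Carleman estimate of Fursikov and Imanuvilov \cite{FI}, on each side separately and at every scale. On one side we find a small patch on which the trace of the adjoint state keeps its sign and dominates its surroundings. This property survives composition with $\Phi_j$. On the other side we show that a flux with this property is visible from the interior. Three auxiliary ideas are classical: two-sphere one-cylinder inequalities \cite{EFV}, the selection of a point by a penalized maximum \cite{Ek}, and the time iteration of \cite{LR} in its telescoping form \cite{Mi,PW}.

Section~\ref{sec:pos} contains the positive results and Section~\ref{sec:neg} the counterexamples. Section~\ref{sec:conc} lists the questions left open.

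\section{$N$ heat equations with H\"older junctions}\label{sec:pos}

The following assumption is in force throughout this section. Surface measure is denoted by $|\cdot|$; it is the counting measure in dimension one.

\begin{assum}\label{as:1}
There is $\Lambda\ge1$ such that the following holds for every $j$.
\begin{enumerate}
\item[(i)] $\overline{\Gamma_j}\cap\overline{\Sigma_j}=\emptyset$. The functions $a_j$ on $\R\times\Omega_j$ and $b_j$ on $\R\times\Sigma_{j+1}$ are real, measurable and bounded by $\Lambda$. The map $\Phi_j$ is Borel, and $|\Phi_j^{-1}(E)|\le\Lambda|E|$ for all Borel sets $E\subset\Gamma_j$.
\item[(ii)] There is an open set $U_j\subset\Sigma_{j+1}$ on which $\Phi_j$ is H\"older continuous with exponent $\alpha_j\in(0,1]$, and $\Phi_j(U_j)$ has nonempty interior in $\Gamma_j$. Either $b_j\ge1/\Lambda$ on $\R\times U_j$, or $b_j\le-1/\Lambda$ on $\R\times U_j$.
\end{enumerate}
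\end{assum}

Set $\mathcal H^s=\prod_jH^s(\Omega_j)$, and let $\|\cdot\|$ be the norm of $\mathcal H^0$. By (i), composition with $\Phi_j$ is bounded on $L^2$. The trace inequality and Lions' theorem show that, for $y_0\in\mathcal H^0$ and $u\in L^2((0,T)\times\Gamma_N)$, system \eqref{eq:sys} has a unique solution in
\[
\mathcal W_T=L^2(0,T;\mathcal H^1)\cap H^1(0,T;(\mathcal H^1)')\subset C([0,T];\mathcal H^0),
\]
which satisfies the usual energy estimate. Assumption~\ref{as:1} is invariant under translation and reversal of time. After reversal, the adjoint system has the form
\begin{equation}\label{eq:adj}
g^j_t=\Delta g^j+a_jg^j,\qquad \partial_\nu g^1=0,\qquad
\partial_\nu g^{j+1}=\mathbf 1_{\Sigma_{j+1}}\,b_j\,g^j\circ\Phi_j .
\end{equation}
By duality, \eqref{eq:sys} is null controllable in time $T$ if and only if
\begin{equation}\label{eq:obs}
\|g(T)\|\le \mathcal C\,\|g^N\|_{L^2((0,T)\times\Gamma_N)}
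\end{equation}
holds for some $\mathcal C$ and all solutions of \eqref{eq:adj}. The best constant $\mathcal C(T)\in[0,\infty]$ is the cost of null controls. All constants in this section depend on $a_j$ and $b_j$ only through $\Lambda$.

\subsection{Local properties}

Since $U_j$ is a countable union of compact sets, Baire's theorem gives a compact set $K_j\subset U_j$ and a point $\bar\xi_j$ interior to $\Phi_j(K_j)$ in $\Gamma_j$. Multiplying distances by a large constant, and time by its square, we may assume the following.
\begin{itemize}
\item Every boundary point is the center of a chart of boundary normal coordinates $x=(x',x_d)$, defined on the half-ball $B_1^+=\{|x|<1,\ x_d>0\}$ up to its boundary. The chart distorts distances by a factor at most $2$, and $x_d$ is the distance to the boundary.
\item Boundary points within distance $10$ of $\bar\xi_j$ belong to $\Phi_j(K_j)$. Boundary points within distance $2$ of $K_j$ belong to $U_j$.
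\end{itemize}

In coordinates, $\partial_t-\Delta-a_j$ becomes
\[
P=\partial_t-\dv(A(x)\nabla\,\cdot\,)-X(x)\cdot\nabla-V(t,x).
\]
Here $A$ is symmetric, uniformly elliptic and Lipschitz, and $X$ and $V$ are bounded. These bounds are preserved by the dilations $(t,x)\mapsto(r^2t,rx)$ with $r\le1$, and our estimates are uniform over this class. In a boundary chart, $A_{dd}=1$ and $A_{id}=0$ for $i<d$. Extending $A$, $V$ and $X_1,\dots,X_{d-1}$ evenly, and $X_d$ oddly, gives an operator of the same class on $B_1$. If $Pv=0$ in $B_1^+$ with flux $\partial_\nu v=f$, then the even extension of $v$ satisfies
\begin{equation}\label{eq:refl}
Pv=\partial_d\big(f(t,x')\operatorname{sgn}x_d\big).
\end{equation}
Statements on half-balls always refer to such boundary operators or to their dilations.

We use the following standard facts on weak solutions of $Pv=\dv G$ with $G$ bounded \cite[Chaps.~III and IV]{LSU}.
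\begin{itemize}
\item[(R1)] The value of $|v|$ at the center of a parabolic cylinder of radius $r\le1$ is at most $C(r^{-(d+2)/2}\|v\|_{L^2}+r\|G\|_\infty)$. On a fixed ball and a time interval of length at most $2$, the solution with zero initial and lateral data is bounded by $C\|G\|_\infty$.
\item[(R2)] If $G=0$, interior $W^{2,1}_p$ estimates hold for all $p<\infty$. In particular, $v$ and $\nabla v$ satisfy interior H\"older estimates with exponent $1/2$ in $x$ and $1/4$ in $t$.
\end{itemize}

For $k\ge1$ let $I_k=(-1/k,1/k)$. We also use the Carleman estimate of \cite{FI}; see \cite{IY} for Lipschitz coefficients and \cite{GT} for the dependence on the length of the time interval. On $B_{1/2}$, with observation region $B_{1/20}$ and auxiliary function $1/4-|x|^2$, it has the following consequence. There are $C,s_0>0$ and a smooth function $\phi$ on $[1/20,1/2]$, with $\phi>0$ and $\phi'>0$, such that
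\begin{equation}\label{eq:carl}
\|e^{-s\Theta}v\|_{L^2(I_k\times B_{1/2})}\le C\|e^{-s\Theta}Pv\|_{L^2(I_k\times B_{1/2})},
\qquad \Theta=\frac{\phi(|x|)}{1-k^2t^2}.
\end{equation}
This holds for all $k\ge1$, all $s\ge s_0k$, and all finite-energy $v$ with $Pv\in L^2$ that vanish for $|x|\le1/20$ and near $|x|=1/2$.

\begin{lem}\label{lem:three}
Let $1/8\le r_1<r_2<r_3\le1/2$ and $0<\vartheta<\frac{\phi(r_3)-\phi(r_2)}{\phi(r_3)-\phi(r_1)}$. Suppose that $Pv=\dv G$, $|v|\le M$ and $|G|\le\eta$ in $I_k\times B_{r_3}$, and that $|v|\le\eta$ in $I_k\times B_{r_1}$. Then
\[
|v|\le e^{Ck}\eta^{\vartheta}M^{1-\vartheta}\quad\text{in }I_{2k}\times B_{r_2},
\]
where $C$ is independent of $k$, $\eta$ and $M$.
\end{lem}

\begin{proof}
We may assume $0<\eta\le M$. Subtracting the solution with zero data given by (R1), we may assume $G=0$. It suffices to prove the bound at $t=0$, and then to apply it to time translates with $2k$ in place of $k$.

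Let $\epsilon>0$ be small. Take a radial cutoff $\chi$ equal to $1$ for $r_1-\epsilon\le|x|\le r_3-2\epsilon$ and supported in $r_1-2\epsilon\le|x|\le r_3-\epsilon$. By Caccioppoli's inequality, $P(\chi v)$ has $L^2$ norm at most $C\eta$ on the inner transition shell and at most $CM$ on the outer one. Set
\[
\phi_1=\phi(r_1-2\epsilon),\qquad \phi_2=\frac{\phi(r_2+\epsilon)}{1-\epsilon^2},\qquad\phi_3=\phi(r_3-2\epsilon).
\]
Then \eqref{eq:carl} and the bound in $B_{r_1}$ give
\[
\|v\|_{L^2(\epsilon I_k\times B_{r_2+\epsilon})}\le C\big(\eta e^{s(\phi_2-\phi_1)}+Me^{-s(\phi_3-\phi_2)}\big).
\]
For small $\epsilon$ we have $(\phi_3-\phi_2)/(\phi_3-\phi_1)\ge\vartheta$. Choose $s=s_0k+\log(M/\eta)/(\phi_3-\phi_1)$, and apply (R1) on cylinders of radius $\epsilon/\sqrt k$.
\end{proof}

Iterating along a finite chain of small balls, and translating in time again, we obtain the following.

\begin{cor}\label{cor:chain}
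Let $O$ be open and connected, $B\subset O$ a ball, and $K\subset O$ a compact set. There are $C$ and $\vartheta\in(0,1)$ with the following property. If $Pv=\dv G$, $|v|\le M$ and $|G|\le\eta$ in $I_k\times O$, and $|v|\le\eta$ in $I_k\times B$, then $|v|\le e^{Ck}\eta^\vartheta M^{1-\vartheta}$ in $I_{2k}\times K$.
\end{cor}

The exponent in Lemma~\ref{lem:three} matters in two cases. Since $\phi'$ is bounded above and below, there is $C_0\ge1$ such that, for every $\delta\le1/8$ with $C_0\delta<1$, the lemma applies with
\begin{align}
(r_1,r_2,r_3)&=(\tfrac18,\ \tfrac14-\tfrac\delta8,\ \tfrac14), &\vartheta&=\delta/C_0,\tag{A}\label{A}\\
(r_1,r_2,r_3)&=(\tfrac14-\tfrac\delta8,\ \tfrac14+\delta,\ \tfrac12), &\vartheta&=1-C_0\delta.\tag{B}\label{B}
\end{align}
We center these balls at $\pm\mathbf p$, where $\mathbf p=(0,\dots,0,1/4)$. Set $W=B(\mathbf p,1/8)$ and $W_\delta=B(\mathbf p,1/4-\delta/8)$. Note that $\delta W\subset W_\delta$ and $B_\delta\subset B(\pm\mathbf p,1/4+\delta)$.

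\begin{lem}\label{lem:layer}
Let $Pv=0$ and $|v|\le M$ in $I_k\times B_1^+$.
\begin{enumerate}
\item[(i)] If $|v|\le\eta$ in the layer $x_d\le\ell$, where $\ell\le1$, then $|v|\le e^{Ck}(\eta/\ell)^{1-C_0\delta}M^{C_0\delta}$ in $I_{2k}\times B_\delta^+$, with $C=C(\delta)$.
\item[(ii)] If the flux vanishes and the trace of $v$ on $I_{2k}\times\{|x'|<3/4\}$ has $L^2$ norm at most $\eta$, then $|v|\le e^{Ck}\eta^\vartheta M^{1-\vartheta}$ in $I_{4k}\times B_{1/2}^+$, for some fixed $C$ and $\vartheta\in(0,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\chi(x_d)$ vanish for $x_d\le\ell/2$ and equal $1$ for $x_d\ge\ell$, with $|\chi^{(i)}|\le C\ell^{-i}$ for $i=1,2$. Extend $\chi v$ by zero to $x_d<0$. Then
\begin{equation}\label{eq:cut}
P(\chi v)=\partial_dG,\qquad G=-2\chi'v+\int_0^{x_d}(\chi''-X_d\chi')v\,\mathrm dx_d ,
\end{equation}
and $|G|\le C\ell^{-1}\sup_{x_d\le\ell}|v|$. Case \eqref{B}, centered at $-\mathbf p$, gives (i).

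For (ii), assume $0<\eta\le M$. The even extension of $v$ solves $Pv=0$. By (R2), the H\"older norms of $v$ and $\nabla v$ in $I_{2k}\times B_{3/4}$ are at most $Ck^CM$. By interpolation, the trace is bounded by $Ck^CM(\eta/M)^c$ for some $c>0$. Since $\partial_dv=0$ at $x_d=0$, in this cylinder we have
\[
|v|\le Ck^CM\big((\eta/M)^c+x_d^{3/2}\big).
\]
Take $\ell=(\eta/M)^{2c/3}$ in \eqref{eq:cut}, so that $|G|\le Ck^CM(\eta/M)^{c/3}$. Now apply Corollary~\ref{cor:chain} to $\chi v$, with $O=B_{3/4}$ and $B$ in the lower half-ball.
\end{proof}

\subsection{Propagation through a junction}

Fix $\sigma\in(0,1)$, which will be close to $1$. Fix $\delta\le1/8$ with $2C_0\delta^{1-\sigma}\le1$, so that
\begin{equation}\label{eq:delta}
C_0\delta\le\tfrac12\delta^\sigma,\qquad \delta/C_0\ge2\delta^{2-\sigma}.
\end{equation}
For $0<\rho\le r\le1$ define
\[
k_\rho(r)=(r/\rho)^\sigma,\qquad Q_\rho(r)=\{|t|<r^2/k_\rho(r)\}\times B_r^+ .
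\]
These cylinders increase with $r$. With $k=k_\rho(r)$, rescaling by $r$ turns $Q_\rho(r)$ into $I_k\times B_1^+$, and $Q_\rho(\delta r)$ into a subset of $I_{4k}\times B_\delta^+$.

In the next two proofs, $r_i=\delta^i$, $k_i=k_\rho(r_i)$, and $m$ is the last index such that $r_m\ge\rho$. Thus $k_{i+1}=\delta^\sigma k_i$ and $1\le k_m\le\delta^{-\sigma}$.

The first lemma shows that growth along the boundary controls the solution at the scale $\rho$.

\begin{lem}\label{lem:growth}
Let $L\ge1$. Suppose that $Pv=0$ and $|v|\le e^{Lk_\rho(1)}$ in $Q_\rho(1)$, and that $|v|\le e^{Lk_\rho(r)}$ in $Q_\rho(r)\cap\{x_d\le\rho/4\}$ for all $r\in[\rho,1]$. Then $|v|\le C$ in $Q_\rho(\rho)$, where $C$ is independent of $\rho$.
\end{lem}

\begin{proof}
We show that $|v|\le e^{Rk_i}$ in $Q_\rho(r_i)$ for all $i\le m$, if $R\ge L$ is large enough. This holds for $i=0$. Assume it for some $i<m$. Rescale by $r_i$ and apply Lemma~\ref{lem:layer}(i) with $\eta=e^{Lk_i}$ and $\ell=\rho/(4r_i)=k_i^{-1/\sigma}/4$. We get
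\[
|v|\le\exp(C_1k_i+C_0\delta Rk_i)\quad\text{in }Q_\rho(r_{i+1}),
\]
where $C_1$ does not depend on $R$. By \eqref{eq:delta}, this is at most $e^{Rk_{i+1}}$ if $R\delta^\sigma\ge2C_1$. The case $i=m$ gives the result.
\end{proof}

The second lemma shows that a flux which is positive at the scale $\rho$, and grows moderately away from it, is seen in the interior. No regularity of the flux is required.

\begin{lem}\label{lem:flux}
For every $L\ge1$, the following holds if $\rho$ is small enough. Suppose that $Pv=0$ and $|v|\le e^{Lk_\rho(1)}$ in $Q_\rho(1)$. Suppose that the flux $f$ satisfies $|f|\le e^{Lk_\rho(r)}$ on the flat side of $Q_\rho(r)$ for all $r\in[\rho,1]$, and $f\ge1$ on the flat side of $Q_\rho(\rho)$. Then
\[
\sup\{|v(t,x)|:\ |t|<\rho^\sigma,\ x\in W\}>\exp(-\rho^{2\sigma-3}).
\]
\end{lem}

\begin{proof}
Suppose not. Set $\mu_i=\rho^{\sigma-1}(r_i/\rho)^{2-\sigma}$. Then
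\[
\mu_0=\rho^{2\sigma-3},\qquad\mu_{i+1}=\delta^{2-\sigma}\mu_i,\qquad \mu_i\ge\rho^{\sigma-1}k_i\quad(i\le m).
\]
The function $v_i(t,x)=r_i^{-1}v(r_i^2t,r_ix)$ has flux $f(r_i^2t,r_ix')$. We claim that there is $R\ge L$ such that, for all small $\rho$ and all $i\le m$,
\begin{equation}\label{eq:ind}
|v_i|\le e^{Rk_i}\ \text{ in }I_{k_i}\times B_1^+,\qquad |v_i|\le e^{-\mu_i}\ \text{ in }I_{k_i}\times W .
\end{equation}
This holds for $i=0$. Assume it for some $i<m$.

Apply case \eqref{A} in the ball $B(\mathbf p,1/4)\subset B_1^+$. By \eqref{eq:delta},
\begin{equation}\label{eq:stepA}
|v_i|\le\exp\big((C+R)k_i-2\mu_{i+1}\big)\le\delta e^{-\mu_{i+1}}\quad\text{in }I_{2k_i}\times W_\delta .
\end{equation}
The last inequality holds when $\rho$ is small, depending on $R$, because $\mu_{i+1}\ge\delta^{2-\sigma}\rho^{\sigma-1}k_i$. Since $\delta W\subset W_\delta$, this gives the second bound for $v_{i+1}$.

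Next, apply case \eqref{B}, centered at $\mathbf p$, to the even extension of $v_i$ on the time interval $I_{2k_i}$. By \eqref{eq:refl} and \eqref{eq:stepA}, we may take $\eta=e^{Lk_i}$. Hence
\[
|v_i|\le\exp(C_1k_i+C_0\delta Rk_i)\quad\text{in }I_{4k_i}\times B_\delta ,
\]
where $C_1$ does not depend on $R$. If $R\delta^\sigma\ge2(C_1+|\log\delta|)$, this is at most $\delta e^{Rk_{i+1}}$, which gives the first bound for $v_{i+1}$. Choosing $R$ first and then $\rho$, we obtain \eqref{eq:ind}.

At the last scale, $v_m$ is bounded independently of $\rho$, and its flux is at least $1$ for $|t|<\delta^2$, $|x'|<\delta$. Fix a smooth function $\zeta\ge0$, even in $x_d$, supported in $\{|t|<\delta^2\}\times B_\delta$ and positive at the origin. Green's formula for the rescaled metric gives
\[
c\le\iint_{x_d=0}\zeta\,\partial_\nu v_m=\iint_{x_d>0}v_m\,(-\partial_t-\Delta-V)\zeta\le C\|v_m\|_{L^1((-\delta^2,\delta^2)\times B_\delta^+)} ,
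\]
with $c,C>0$ independent of $\rho$. On the other hand, $\mu_m\ge\rho^{\sigma-1}$ and $\delta^2\le1/(2k_m)$. By \eqref{eq:ind} and Corollary~\ref{cor:chain} with $O=B_1^+$, the function $v_m$ tends to zero as $\rho\to0$, uniformly on $(-\delta^2,\delta^2)\times K$ for each compact set $K\subset B_1^+$. Since $v_m$ is bounded, the $L^1$ norm above tends to zero. The convergence is uniform over all admissible $v$, so we reach a contradiction for small $\rho$.
\end{proof}

We can now cross a junction. Define
\[
D_j=\{\xi\in\partial\Omega_j:\dist(\xi,\bar\xi_j)<1\}\subset\Gamma_j,\qquad
\Omega_j'=\{x\in\Omega_j:\dist(x,\partial\Omega_j)\ge1/8\}.
\]

\begin{prop}\label{pr:junction}
Let $\beta>1/\alpha_j$. For $\tau$ large enough, the following holds. Let $g$ solve \eqref{eq:adj} in a neighborhood of $J=[t_*-3/\tau,\,t_*+3/\tau]$, with $|g^j|\le1$ and $|g^{j+1}|\le1$ for $t\in J$. Then
\[
\sup_{J\times\Omega'_{j+1}}|g^{j+1}|\le\exp(-\tau^\beta)\quad\Longrightarrow\quad\sup_{D_j}|g^j(t_*,\cdot)|\le e^{-\tau}.
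\]
\end{prop}

\begin{proof}
Choose $\sigma<1$ such that $(3-2\sigma)/(\sigma\alpha_j)<\beta$. Set $\rho=\tau^{-1/\sigma}$, so that $k_\rho(1)=\tau$. The flux of $g^j$ vanishes on $\Gamma_j$, so $g^j$ is continuous up to $\Gamma_j$. Suppose that $|g^j(Z_*)|>e^{-\tau}$ at a point $Z_*=(t_*,\xi_*)$ with $\xi_*\in D_j$.

\emph{Step 1: a dominant point.} On $J\times\Gamma_j$ consider the distance
\[
\omega\big((t,\xi),(t',\xi')\big)=\Big(\frac{\dist(\xi,\xi')}{\rho}\Big)^{\sigma}+\Big(\frac{|t-t'|}{\rho^2}\Big)^{\sigma/(2-\sigma)} .
\]
The inequality $\omega\le\tau$ implies $\dist(\xi,\xi')\le1$ and $|t-t'|\le1/\tau$. Let $n(t,\xi)\le1$ be the maximum of $|g^j(t,\cdot)|$ on the inward normal segment of length $\rho/4$ issued from $\xi$.

The function $n\,e^{-\omega(\cdot,Z_*)}$ exceeds $e^{-\tau}$ at $Z_*$, and is less than $e^{-\tau}$ outside the compact set $\{\omega(\cdot,Z_*)\le\tau\}$. It therefore attains its maximum at a point $Z_0=(t_0,\xi_0)$ of this set. Put $n_0=n(Z_0)$. By the triangle inequality,
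\begin{equation}\label{eq:peak}
n_0>e^{-\tau},\qquad n(Z)\le n_0\,e^{\omega(Z,Z_0)}\quad\text{for all }Z\in J\times\Gamma_j .
\end{equation}

\emph{Step 2: a patch of constant sign.} In the chart centered at $Z_0$, we have $\omega(\cdot,Z_0)\le3k_\rho(r)$ on the flat side of $Q_\rho(r)$. By \eqref{eq:peak}, Lemma~\ref{lem:growth} applies to $g^j/n_0$ with $L=3$. After rescaling by $\rho$, this function is bounded by a constant in $I_1\times B_1^+$ and has zero flux. Its modulus equals $1$ at some point $(0,0,x_d)$ with $x_d\le1/4$.

By Lemma~\ref{lem:layer}(ii), the modulus of its trace is bounded below by a positive constant at some point of $I_2\times\{|x'|<3/4\}$. By (R2), the trace keeps its sign and half of this size on a neighborhood of fixed size. Thus there are $c>0$, a sign $\pm$, and a point $Z_1=(t_1,\xi_1)$ with $|t_1-t_0|\le\rho^2$ and $\dist(\xi_1,\xi_0)\le2\rho$, such that on $J\times\Gamma_j$
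\begin{align}
\pm g^j(t,\xi)&\ge c\,n_0 &&\text{if }|t-t_1|<c\rho^2\text{ and }\dist(\xi,\xi_1)<c\rho,\label{eq:sign}\\
|g^j(Z)|&\le n_0\,e^{3+\omega(Z,Z_1)} &&\text{for all }Z.\label{eq:dom}
\end{align}

\emph{Step 3: the other side.} Since $\dist(\xi_1,\bar\xi_j)<10$, we have $\xi_1=\Phi_j(x_1)$ for some $x_1\in K_j$. We work in the chart of $\Omega_{j+1}$ centered at $(t_1,x_1)$, whose flat side lies in $U_j$. Set $\rho'=c'\rho^{1/\alpha_j}$, where $c'\le1$ is a small constant. The time interval of $Q_{\rho'}(1)$ is contained in $J$.

By H\"older continuity, the map $(t,x)\mapsto(t,\Phi_j(x))$ sends the flat side of $Q_{\rho'}(\rho')$ into the region of \eqref{eq:sign}. On the flat side of $Q_{\rho'}(r)$, for $r\in[\rho',1]$, we have
\[
\omega\big((t,\Phi_j(x)),Z_1\big)\le C(r/\rho')^{\alpha_j\sigma}+k_{\rho'}(r)\le Ck_{\rho'}(r).
\]
The flux of $g^{j+1}$ there is $b_j\,g^j\circ\Phi_j$, and $1/n_0<e^\tau\le e^{k_{\rho'}(1)}$. By \eqref{eq:sign} and \eqref{eq:dom}, one of the two functions $\pm\Lambda g^{j+1}/(cn_0)$ satisfies the hypotheses of Lemma~\ref{lem:flux} at the scale $\rho'$, with $L$ independent of $\tau$. Therefore
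\[
\sup_{J\times\Omega'_{j+1}}|g^{j+1}|\ge\frac c\Lambda\,e^{-\tau}\exp\big(-C\tau^{(3-2\sigma)/(\sigma\alpha_j)}\big)>\exp(-\tau^\beta)
\]
for large $\tau$. This proves the contrapositive of the statement.
\end{proof}

\subsection{Null controllability of the system}

The next estimate holds for every $\alpha\in(0,1]$.

\begin{prop}\label{pr:step}
Let $q>1/\alpha$. There are $h_0,C>0$ such that, for $0<h\le h_0$, every solution of \eqref{eq:adj} satisfies
\begin{equation}\label{eq:step}
\|g(h)\|\le e^{-1/h}\|g(0)\|+C\exp(h^{-q})\,\|g^N\|_{L^2((0,h)\times\Gamma_N)} .
\end{equation}
\end{prop}

\begin{proof}
Normalize $\|g(0)\|=1$. If the norm of the observation exceeds $\exp(-h^{-q})$, the energy estimate gives \eqref{eq:step}. We consider all the remaining solutions, and show that $\|g(h)\|\le e^{-1/h}$ for small $h$.

The flux of $g^j$ vanishes near $\overline{\Gamma_j}$. By reflection and (R1), we have $|g^j|\le h^{-C}$ on $(h/8,7h/8)\times\Gamma_j$. All fluxes then satisfy a bound of the same type. Using \eqref{eq:refl} and (R1) again, and increasing $C$, we get $|g^j|\le h^{-C}$ on $(h/4,3h/4)\times\Omega_j$ for every $j$.

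Given $p>1$, call $g^j$ \emph{$p$-small} on a set $E$ if there is $c>0$ such that, for all small $h$ and all the solutions under consideration,
\[
|g^j|\le\exp(-ch^{-p})\quad\text{on }\{|t-h/2|<ch\}\times E .
\]
We apply the local estimates with $k=\mathrm O(1/h)$ and $M=h^{-C}$. The factor $e^{Ck}M$ is then harmless, because $p>1$. We make two observations.
\begin{enumerate}
\item[(a)] Suppose that the trace of $g^j$ is $p$-small on a nonempty open subset of $\Gamma_j$, uniformly or in $L^2$ norm. Then $g^j$ is $p$-small on every compact subset of $\Omega_j\setminus\overline{\Sigma_j}$. Indeed, Lemma~\ref{lem:layer}(ii) gives smallness on a ball. Corollary~\ref{cor:chain} propagates it through finitely many interior charts and reflected boundary charts.
\item[(b)] If $g^{j+1}$ is $p$-small on $\Omega'_{j+1}$ and $1<p'<\alpha_jp$, then $g^j$ is $p'$-small on $D_j$. This is Proposition~\ref{pr:junction} applied to $h^Cg$, with $\tau=h^{-p'}$ and $1/\alpha_j<\beta<p/p'$. Note that $1/\tau=\mathrm o(h)$.
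\end{enumerate}

Since $\alpha q>1$, we can choose $p_N=q$ and $1<p_j<\alpha_jp_{j+1}$ for $j=N-1,\dots,1$. Applying (a) and (b) alternately, we find that each $g^j$ is $p_1$-small on compact subsets of $\Omega_j\setminus\overline{\Sigma_j}$, and in particular on $\overline{\Gamma_j}$. Hence all the fluxes in \eqref{eq:adj} are $p_1$-small.

By \eqref{eq:refl}, Corollary~\ref{cor:chain} now applies in every reflected boundary chart, including those that meet $\overline{\Sigma_j}$. Thus $g^j$ is $p_1$-small on all of $\Omega_j$. Finally,
\[
\|g(h)\|\le C\|g(h/2)\|\le C\exp(-ch^{-p_1})\le e^{-1/h}
\]
for small $h$.
\end{proof}

\begin{thm}\label{th:null}
Let Assumption~\ref{as:1} hold with $\alpha=\alpha_1\cdots\alpha_{N-1}>1/2$, and let $\kappa>1/(2\alpha-1)$. There is $C>0$, depending on $a_j$ and $b_j$ only through $\Lambda$, with the following property. For every $T>0$ and every $y_0\in\mathcal H^0$, there is a control $u$ such that the solution of \eqref{eq:sys} satisfies $y(T)=0$ and
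\[
\|u\|_{L^2((0,T)\times\Gamma_N)}\le C\exp(CT^{-\kappa})\,\|y_0\| .
\]
\end{thm}

\begin{proof}
It suffices to treat $T\le1$. Choose $q\in(1/\alpha,2)$ close to $1/\alpha$, and then $\gamma>1$ slightly below $1/(q-1)$. Since $q/(2-q)$ tends to $1/(2\alpha-1)$ as $q\to1/\alpha$, we can ensure that
\[
\gamma q<\gamma+1,\qquad\frac{\gamma+1}{\gamma-1}\le\kappa .
\]
Set $T_i=\sum_{l\ge i}l^{-\gamma}$ and $S_i=\sum_{l<i}l^\gamma$. Let $m$ be the least integer such that $T_m\le\min(T,h_0)$. Then $m\le CT^{-1/(\gamma-1)}$.

Let $\mathcal O=\|g^N\|_{L^2((0,T)\times\Gamma_N)}$. For $i\ge m$, apply \eqref{eq:step} on the interval $(T_{i+1},T_i)$ and multiply by $e^{-S_i}$. This gives
\[
e^{-S_i}\|g(T_i)\|-e^{-S_{i+1}}\|g(T_{i+1})\|\le C\exp(i^{\gamma q}-S_i)\,\mathcal O .
\]
The right-hand side is summable, because $S_i\sim i^{\gamma+1}/(\gamma+1)$. Summing over $i\ge m$, we obtain
\[
\|g(T)\|\le C\|g(T_m)\|\le Ce^{S_m}\mathcal O\le C\exp(CT^{-\kappa})\,\mathcal O .
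\]
This is \eqref{eq:obs} with the announced constant.
\end{proof}

\begin{rem}
Theorem~\ref{th:null} places no condition on the size of the patches, the shapes of the domains, or the relative position of their spectra. The separation of inlets and outlets cannot simply be dropped: in the collocated cascade of \cite{LPT2}, some modes can be uncontrollable.
\end{rem}

\subsection{Output feedback control strategy}

We now measure the trace $z=y^1|_{\Sigma_1}$ at the far end of the cascade.

\begin{assum}\label{as:2}
Each $\Phi_j$ is a bijection from $\Sigma_{j+1}$ onto $\Gamma_j$. Both $\Phi_j$ and $\Phi_j^{-1}$ are $\alpha_j$-H\"older, and $|\Phi_j^{-1}(E)|\ge|E|/\Lambda$ for all Borel sets $E\subset\Gamma_j$.
\end{assum}

Given $T>0$, the controller measures during the first half of each period and acts during the second half. For $n\ge0$, we set
\begin{equation}\label{eq:fb}
u=0\ \text{ on }\big(nT,(n+\tfrac12)T\big),\qquad
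u|_{((n+\frac12)T,(n+1)T)}=\mathcal K_n\big(z|_{(nT,(n+\frac12)T)}\big),
\end{equation}
where $\mathcal K_n$ is a bounded linear operator between the corresponding $L^2$ spaces.

\begin{thm}\label{th:fb}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\alpha>1/2$, and let $\kappa>1/(2\alpha-1)$. For every $T\in(0,1]$ there are operators $\mathcal K_n$, of norm at most $C\exp(CT^{-\kappa})$, such that every solution of \eqref{eq:sys} and \eqref{eq:fb} vanishes for $t\ge T$.

If $a_j$ and $b_j$ do not depend on $t$, one can take $\mathcal K_n=\mathcal K$ for all $n$. In that case, for every $\lambda>0$, a suitable finite-rank operator in place of $\mathcal K$ gives $\|y(t)\|\le C'e^{-\lambda t}\|y_0\|$ for some $C'>0$.
\end{thm}

\begin{proof}
Under Assumption~\ref{as:2}, we have $\Phi_{j*}\psi=\varrho_j\,\psi\circ\Phi_j^{-1}$ with a density satisfying $1/\Lambda\le\varrho_j\le\Lambda$. Number the domains in reverse order and exchange inlets and outlets. System \eqref{eq:sys} with $u=0$ then takes the form \eqref{eq:adj}, with junction maps $\Phi_j^{-1}$ and coefficients $\varrho_j\,b_j\circ\Phi_j^{-1}$. Assumption~\ref{as:1} holds for it, with the sets $\Phi_j(U_j)$ and the constant $\Lambda^2$. By the proof of Theorem~\ref{th:null},
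\[
\|y((n+\tfrac12)T)\|\le C\exp(CT^{-\kappa})\,\|z\|_{L^2((nT,(n+\frac12)T)\times\Sigma_1)} .
\]
Hence $y((n+\frac12)T)=\mathcal R_nz$ for a linear operator $\mathcal R_n$ with this bound, which we extend by zero on the orthogonal complement of the set of outputs. Let $\mathcal U_n$ be the linear operator that gives the null control of minimal norm on the second half-period. Then $\mathcal K_n=\mathcal U_n\mathcal R_n$ has the required properties.

For the last claim, the embedding of $\mathcal W_{T/2}$ into $L^2(0,T/2;\mathcal H^{3/4})$ is compact, so the map $y_0\mapsto z|_{(0,T/2)}$ is compact. Let $\Pi_l$ be finite-rank orthogonal projections that converge strongly to the identity. With $\mathcal K\Pi_l$ in place of $\mathcal K$, the norm of the map $y_0\mapsto y(T)$ tends to zero as $l\to\infty$. It is at most $e^{-\lambda T}$ for large $l$.
\end{proof}

\subsection{Extension to semilinear cascades and to networks}

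Because Theorem~\ref{th:null} is uniform over bounded measurable coefficients, it combines with the usual fixed point argument \cite{FI,FZ}. In \eqref{eq:sys}, replace $a_jy^j$ by $F_j(y^j)$, and $b_jy^{j+1}$ by $b_jH_j(y^{j+1})$.

\begin{thm}\label{th:semi}
Let Assumption~\ref{as:1} hold with $\alpha>1/2$. Let $F_j,H_j\in C^1(\R)$ satisfy $|F_j'|\le\Lambda$ and $1/\Lambda\le H_j'\le\Lambda$. For every $T>0$, every $y_0\in\mathcal H^0$ and every controlled trajectory $\bar y\in\mathcal W_T$ of the semilinear cascade, there is a control in $L^2((0,T)\times\Gamma_N)$ that steers $y_0$ to $\bar y(T)$.
\end{thm}

\begin{proof}
For $\psi\in\mathcal X=L^2(0,T;\mathcal H^{3/4})$, consider \eqref{eq:sys} with the coefficients
\[
\int_0^1F_j'(\bar y^j+s\psi^j)\,\mathrm ds,\qquad b_j\int_0^1H_j'(\bar y^{j+1}+s\psi^{j+1})\,\mathrm ds .
\]
They satisfy Assumption~\ref{as:1} with the constant $\Lambda^2$. Let $\mathcal T(\psi)$ be the set of its solutions $w$ such that $w(0)=y_0-\bar y(0)$ and $w(T)=0$, and whose control obeys the bound of Theorem~\ref{th:null}.

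These sets are nonempty and convex. They lie in a fixed ball of $\mathcal W_T$, hence in a compact convex subset of $\mathcal X$. If $\psi_n\to\psi$ in $\mathcal X$, the coefficients converge boundedly almost everywhere along a subsequence. Passing to the limit in the weak formulation shows that $\mathcal T$ has a closed graph. The Kakutani--Fan--Glicksberg theorem gives $w\in\mathcal T(w)$, and $y=\bar y+w$ is the required trajectory.
\end{proof}

Next, consider a finite directed graph with vertices $1,\dots,N$, in which cycles are allowed. Each arc $e$ from $i$ to $j$ carries patches $\Sigma_e\subset\partial\Omega_i$ and $\Gamma_e\subset\partial\Omega_j$, and data $\Phi_e,b_e,\alpha_e$ as in Assumption~\ref{as:1}. It imposes $\partial_\nu y^j=\Phi_{e*}(b_ey^i)$ on $\Gamma_e$. The control acts on one further patch of $\partial\Omega_N$, and all other fluxes vanish. The potentials are bounded, and all patches have pairwise disjoint closures.

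\begin{thm}\label{th:net}
Suppose that every vertex can be reached from $N$ by a directed path along which $\prod\alpha_e>1/2$. Then the network is null controllable in every time. If all $\alpha_e=1$ and the coefficients do not depend on $t$, the network is null controllable in a given time if and only if every vertex can be reached from $N$.
\end{thm}

\begin{proof}
In the adjoint system, the flux of $g^i$ is $b_e\,g^j\circ\Phi_e$ on $\Sigma_e$, and it vanishes near the closures of all inlets. The proof of Proposition~\ref{pr:step} applies, with (a) and (b) used along each chosen path and with $\alpha$ equal to the least of the products. The proof of Theorem~\ref{th:null} is unchanged.

Conversely, the vertices that cannot be reached form an uncontrolled subsystem. When its coefficients do not depend on $t$, it generates an analytic semigroup. A nonzero state of this subsystem therefore never vanishes.
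\end{proof}

\section{Cascade of $N$ heat equations with folding junctions}\label{sec:neg}

In this section, $\alpha_1,\dots,\alpha_{N-1}\in(0,1]$ are arbitrary exponents with product $\alpha<1$. With $\T=\R/2\pi\mathbb Z$, we consider flat cylinders and constant coefficients:
\begin{equation}\label{eq:cyl}
\begin{gathered}
\Omega_j=\T\times[0,1]\ni(\theta,x),\qquad\Gamma_j=\{x=0\},\qquad\Sigma_j=\{x=1\},\\
b_j=1,\qquad a_1=0,\qquad a_j=-1\quad(j\ge2).
\end{gathered}
\end{equation}

\subsection{Construction of the junctions}

Let $(k_n)_{n\ge1}$ be integers such that $k_1\ge2$, $k_n$ divides $k_{n+1}$, and $k_{n+1}\ge\exp(k_n^{3/\alpha})$.

\begin{lem}\label{lem:fold}
There are surjective, measure-preserving, $\alpha_j$-H\"older maps $\Phi_j:\T\to\T$, a constant $c>0$, and integers $k_n=k_{1,n}\le k_{2,n}\le\dots\le k_{N,n}$, such that $k_{N,n}\ge ck_n^{1/\alpha}$ and, for large $n$,
\begin{equation}\label{eq:mode}
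|\cos(k_{j,n}\Phi_j(\theta))-\cos(k_{j+1,n}\theta)|\le\exp(-k_n^{1/\alpha})\qquad(\theta\in\T,\ 1\le j\le N-1).
\end{equation}
\end{lem}

\begin{proof}
For an integer $k\ge1$ and an odd integer $p\ge1$, define
\[
Z_{k,p}(\theta)=\frac1k\Big(i\pi+\arccos\cos\big(p(k\theta-i\pi)\big)\Big),\qquad i\pi\le k\theta\le(i+1)\pi,\quad i\in\mathbb Z .
\]
This map folds each of these intervals $p$ times onto itself and fixes its endpoints. It induces a $p$-Lipschitz, measure-preserving map of $\T$, and
\begin{equation}\label{eq:Z}
|Z_{k,p}(\theta)-\theta|\le\pi/k,\qquad\cos(lZ_{k,p}(\theta))=\cos(lp\theta)\quad\text{whenever }k\text{ divides }l .
\end{equation}

We proceed by induction on $j$. Suppose that $k_{j,n}$ divides $k_{j,n+1}$ for all $n$. Let $P_{j,0}=1$, and let $p_{j,n}$ be the largest odd integer such that
\[
P_{j,n}:=P_{j,n-1}\,p_{j,n}\le k_{j,n}^{1/\alpha_j-1}.
\]
Set $k_{j+1,n}=k_{j,n}P_{j,n}$. Then $k_{j+1,n}$ divides $k_{j+1,n+1}$, and
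\[
\tfrac13k_{j,n}^{1/\alpha_j}\le k_{j+1,n}\le k_{j,n}^{1/\alpha_j}.
\]
In particular, $k_n\le k_{j,n}\le k_n^{1/\alpha}$ and $k_{N,n}\ge ck_n^{1/\alpha}$.

Define $\Phi_{j,0}=\mathrm{id}$ and $\Phi_{j,n}=Z_{k_{j,n},p_{j,n}}\circ\Phi_{j,n-1}$. Repeated use of \eqref{eq:Z} gives
\[
\cos(k_{j,n}\Phi_{j,n}(\theta))=\cos(k_{j+1,n}\theta).
\]
The difference $\Phi_{j,n}-\Phi_{j,n-1}$ is bounded by $\pi/k_{j,n}$ and has Lipschitz constant at most $2k_{j,n}^{1/\alpha_j-1}$. Hence $\Phi_{j,n}$ converges uniformly to a map $\Phi_j$, which preserves the measure and is therefore surjective. The error in \eqref{eq:mode} is at most $2\pi k_n^{1/\alpha}/k_{n+1}$, which proves that estimate for large $n$.

If $\alpha_j=1$, then $\Phi_j$ is the identity. If $\alpha_j<1$, then for $0<h\le1$,
\begin{equation}\label{eq:hold}
|\Phi_j(\theta+h)-\Phi_j(\theta)|\le h+\sum_n\min\Big(\frac{2\pi}{k_{j,n}},\,2k_{j,n}^{1/\alpha_j-1}h\Big)\le Ch^{\alpha_j}.
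\end{equation}
For the last inequality, split the sum at $k_{j,n}=h^{-\alpha_j}$ and use $k_{j,n+1}\ge2k_{j,n}$.
\end{proof}

\subsection{Spectral obstruction}

\begin{thm}\label{th:sharp}
Let $\alpha_1,\dots,\alpha_{N-1}\in(0,1]$ have product $\alpha<1$. The cascade defined by \eqref{eq:cyl} and Lemma~\ref{lem:fold} satisfies Assumption~\ref{as:1} with these exponents, and has the following properties.
\begin{enumerate}
\item[(i)] If $\alpha<1/2$, it is not null controllable in any time.
\item[(ii)] If $\alpha=1/2$, there is $T_0>0$ such that it is not null controllable in any time $T<T_0$.
\item[(iii)] If $\alpha>1/2$, there is $c>0$ such that $\mathcal C(T)\ge\exp(cT^{-1/(2\alpha-1)})$ along a sequence of times $T\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a large $n$. We build an approximate eigenvector of the adjoint system, modeled on the one-dimensional eigenvectors of \cite{LPT1}. Set $c_1=1$ and $\psi^1=\cos(k_n\theta)$. For $j\ge2$, set
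\[
r_j=\sqrt{k_{j,n}^2-k_n^2+1},\qquad c_j=\frac{c_{j-1}}{r_j\sinh r_j},\qquad\psi^j=c_j\cosh(r_jx)\cos(k_{j,n}\theta).
\]
Then $(\Delta+a_j)\psi^j=-k_n^2\psi^j$ and $0<c_j\le1$. Since $\alpha<1$, we have $r_N\ge ck_n^{1/\alpha}$ for large $n$, so $c_N\le C\exp(-ck_n^{1/\alpha})$.

The flux of each $\psi^j$ vanishes at $x=0$. At $x=1$, the flux of $\psi^{j+1}$ is $c_j\cos(k_{j+1,n}\theta)$. By \eqref{eq:mode}, the function $e^{-k_n^2t}\psi$ solves \eqref{eq:adj} up to a flux error of size at most $\exp(-k_n^{1/\alpha})$.

Let $g$ be the exact solution with $g(0)=\psi$. Its first component is exactly $e^{-k_n^2t}\psi^1$. The energy estimate applied to $g-e^{-k_n^2t}\psi$ and the trace inequality give, for some $c\in(0,1]$,
\[
\|g(T)\|\ge e^{-k_n^2T},\qquad\|g^N\|_{L^2((0,T)\times\Gamma_N)}\le C_T\exp(-ck_n^{1/\alpha}),
\]
where $C_T$ is nondecreasing in $T$ and independent of $n$. Therefore
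\begin{equation}\label{eq:lower}
\mathcal C(T)\ge C_T^{-1}\exp\big(ck_n^{1/\alpha}-k_n^2T\big)\quad\text{for all }T>0\text{ and all large }n.
\end{equation}
Letting $n\to\infty$ gives (i), and also (ii) with $T_0=c$. Taking $T=\frac c2k_n^{1/\alpha-2}$ gives (iii).
\end{proof}

\subsection{Extension to invertible junctions}

The maps of Lemma~\ref{lem:fold} are not injective. In dimension three, the same threshold appears for homeomorphisms.

\begin{thm}\label{th:homeo}
Let $N=2$ and $\alpha\in(0,1)$, and replace $\T$ by $\T^2$ in \eqref{eq:cyl}. There is an area-preserving homeomorphism $\Phi_1$ of $\T^2$, which is $\alpha$-H\"older together with its inverse, for which conclusions (i)--(iii) of Theorem~\ref{th:sharp} hold.
\end{thm}

\begin{proof}
Let $\lambda>0$ be a zero of the Bessel function $J_0$, so that $e^{i\lambda\sin\eta}$ has mean zero. Set
\[
\Phi_1(\theta,\eta)=(\theta+F(\eta),\eta),\qquad F(\eta)=\sum_n\frac\lambda{k_n}\sin(m_n\eta),\qquad m_n=\lfloor k_n^{1/\alpha}\rfloor .
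\]
As in \eqref{eq:hold}, $F$ is $\alpha$-H\"older. Let $F_{n-1}$ be the sum of the first $n-1$ terms, and let $C_{n-1}$ be the maximum of $|F_{n-1}|$ on the strip $|\operatorname{Im}\eta|\le1$. Since $\alpha<1$, we can choose the $k_n$ successively so that, in addition, $C_{n-1}k_n\le m_n/4$.

By a shift of contour, the $l$-th Fourier coefficient of $e^{ik_nF_{n-1}}$ has modulus at most $e^{m_n/4-|l|}$. The coefficients of $e^{i\lambda\sin(m_n\eta)}$ are bounded by $1$ and supported in $m_n\mathbb Z\setminus\{0\}$. The remaining terms of $k_nF$ sum to $\mathrm O(e^{-m_n})$. Hence the Fourier coefficients $f_l$ of $e^{ik_nF}$ satisfy $|f_l|\le Ce^{-m_n/4}$ for $|l|\le m_n/2$.

With $r_l=\sqrt{1+l^2}$, the functions
\[
g^1=e^{-k_n^2t+ik_n\theta},\qquad g^2=g^1\sum_{l\in\mathbb Z}f_l\,\frac{\cosh(r_lx)}{r_l\sinh r_l}\,e^{il\eta}
\]
solve \eqref{eq:adj}. The trace of $g^2$ at $x=0$ is $\mathrm O(e^{-m_n/4})$. Inequality \eqref{eq:obs} extends to complex solutions, so \eqref{eq:lower} holds again, and the conclusions follow as before.
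\end{proof}

\section{Conclusion}\label{sec:conc}

For cascades with separated patches and nondegenerate couplings, the H\"older exponents of the junctions guarantee small-time null controllability in every geometry exactly when their product exceeds $1/2$. Two endpoint questions are not settled here. We do not know whether $\alpha=1/2$ always gives null controllability in large time. Nor do we reach $\kappa=1/(2\alpha-1)$ in Theorem~\ref{th:null}; in particular, for Lipschitz junctions we obtain every $\kappa>1$, but not the bound $Ce^{C/T}$ known for a single heat equation.

\end{document}
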